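# A square-root threshold for capacity bounds from unstabilized degradability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity bounds for approximately degradable channels require a degrading channel that is accurate in the diamond norm. Jabbour and Datta expressed part of the error through unstabilized trace and operator norms, which involve no reference system. We study how much further this can go. For every odd $d\ge 3$ we give an explicit channel, with output and environment of dimension $d$, whose receiver and environment obtain states at trace distance at most $1/\sqrt{2(d-1)}$ on every input. Its coherent and private information vanish as $d$ grows, yet its quantum capacity is at least $2/7$. The scale $d^{-1/2}$ is optimal. Suppose that the output and the environment both have dimension at most $d$, that the unstabilized trace-norm error is at most $\varepsilon$, and that $x=\varepsilon\sqrt d\le1$. Then the largest excess of the quantum or private capacity over its single-letter value is $O(x\log(2/x))$, and for large $d$ it is at least $x/9$. Finally, for $0<\alpha<1/6$ and large environment dimension $d_E$, we construct channels with unstabilized trace- and operator-norm errors $O(d_E^{-\alpha})$ and $O(d_E^{-1-\alpha})$ for which the excess is of order $\log d_E$.

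## I. Introduction

The quantum capacity $Q$ and the private capacity $P$ of a channel are regularizations of its coherent information $Q^{(1)}$ and its private information $P^{(1)}$. All four quantities coincide when the channel is *degradable*, that is, when the receiver can reproduce the state of the environment [1], [2]. Sutter et al. [3] proved that they remain close when the reproduction is accurate in the diamond norm.

Exact degradability can be checked one input state at a time, whereas the diamond norm also tests inputs entangled with a reference system. This suggests a question: *if the receiver can nearly reproduce the environment's state for every input state, is the capacity nearly single-letter?* Jabbour and Datta took a step in this direction using the unstabilized norms $\|\cdot\|_1^{\mathrm D}$ and $\|\cdot\|_\infty^{\mathrm D}$ (see Section II for notation).

**Theorem 1** (Jabbour–Datta [4, Prop. 3]). *Let $\Phi:A\to B$ and $\Lambda:B\to E$ be channels, and let $\Delta=\Phi^c-\Lambda\circ\Phi$ satisfy $\|\Delta\|_1^{\mathrm D}\le\varepsilon$, $\|\Delta\|_\infty^{\mathrm D}\le\nu$ and $\|\Delta\|_\diamond\le\varepsilon_\diamond$. If $\varepsilon\le2\nu d_E/(\nu d_E+3)$, then with $\beta=2\nu/\varepsilon$,*
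$$Q(\Phi)\le Q^{(1)}(\Phi)+\frac\varepsilon2\log(\beta d_E-1)+h(\varepsilon/2)+\varepsilon_\diamond\log d_E+g(\varepsilon_\diamond/2).\tag{1}$$

The last two terms of (1) are inherited from [3]. There are two natural ways to improve them. One could try to replace $\varepsilon_\diamond$ by a multiple of $\varepsilon$, or to replace $\log d_E$ by a function of $\beta d_E$.

Other work has sharpened the underlying continuity bounds [5], [6], replaced the diamond norm by entropic partial orders [7], and estimated $\varepsilon_\diamond$ at low noise [8], [9]. To our knowledge, neither question has been settled. The generic comparison $\varepsilon_\diamond=O(d_E\varepsilon)$ gives a vanishing gap when $\varepsilon d_E\log d_E\to0$. It is known that the two norms can be far apart [10], [11], and that capacities can be strongly superadditive [12]–[15]. A counterexample, however, needs a single channel whose superadditivity comes from the part of $\Delta$ that unentangled inputs do not see.

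We show that the first replacement costs a factor of order $\sqrt d$, when $d$ bounds both the output and the environment dimension. We also show that the second replacement is impossible. Our results concern the unstabilized parameters of Theorem 1, and not the cb-norm variant also studied in [4].

The closest relative of our explicit example is the platypus channel of Leditzky et al. [15]. From it we take the idea of sending one basis vector to a maximally entangled state and the others to flagged states. That channel has private information one, so its receiver and environment are easily told apart. In our channel they are almost indistinguishable.

**Layout of the paper and summary of contributions:** Section II fixes notation, and Section III states the results. The explicit channel (Theorem 2) and the lower bounds derived from it are treated in Section IV. Section V proves the corresponding upper bounds, by way of a continuity bound for the conditional entropy (Theorem 4). Section VI constructs channels with a gap of order $\log d_E$ (Theorem 5). Open problems are listed in Section VII.

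## II. Mathematical preliminaries

**Entropies.** All systems are finite-dimensional, $d_A$ is the dimension of $A$, and $\pi_A=\mathbb 1_A/d_A$. Logarithms are to base 2. We write $\|\cdot\|_p$ for the Schatten norms and $\langle\cdot,\cdot\rangle$ for the Hilbert–Schmidt inner product. For any $\omega\ge0$, normalized or not, let $S(\omega)=-\mathrm{Tr}\,\omega\log\omega$ and $S(F|G)_\omega=S(\omega_{FG})-S(\omega_G)$.

The binary entropy is $h$. For $y\ge0$ we put
$$g(y)=(1+y)\log(1+y)-y\log y,\qquad f(y)=2y+g(y).$$
Both functions are increasing and concave, and vanish at $0$. For $0<y\le1$ we have $2y\le g(y)\le y\log(2e/y)$. The Alicki–Fannes–Winter inequality [16] says that the values of $S(F|G)$ on two states at trace distance $t$ differ by at most $2t\log d_F+g(t)$.

**Channels.** An isometry $V:A\to BE$ defines a channel $\Phi:A\to B$ and its complement $\Phi^c:A\to E$. The Choi rank of $\Phi^c$ is at most $d_B$. In all our examples $\Phi^c(\pi_A)$ has full rank, so $d_E$ is minimal.

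With $I_c(\Phi,\rho)=S(\Phi(\rho))-S(\Phi^c(\rho))$, the single-letter quantities are
$$Q^{(1)}(\Phi)=\max_\rho I_c(\Phi,\rho),\qquad P^{(1)}(\Phi)=\max_{\{p_i,\rho_i\}}\Big[I_c\Big(\Phi,\sum_ip_i\rho_i\Big)-\sum_ip_iI_c(\Phi,\rho_i)\Big].\tag{2}$$
Their regularizations are $Q$ and $P$ [17]. Since $Q^{(1)}\le P^{(1)}$ and $Q\le P$, both gaps $Q-Q^{(1)}$ and $P-P^{(1)}$ lie between $Q-P^{(1)}$ and $P-Q^{(1)}$.

For a Hermiticity-preserving map $\Delta$, let $\|\Delta\|_p^{\mathrm D}=\max_\rho\|\Delta(\rho)\|_p$, the maximum being over states. Its diamond norm is the maximum of $\|(\Delta\otimes\mathrm{id})(\psi)\|_1$ over bipartite pure states $\psi$. A difference of two channels has traceless outputs, and hence satisfies $\|\Delta\|_\infty^{\mathrm D}\le\frac12\|\Delta\|_1^{\mathrm D}$.

**Definition 1.** A channel $\Phi$ is *$\varepsilon$-degradable on states* if some channel $\Lambda$ satisfies $\|\Phi^c-\Lambda\circ\Phi\|_1^{\mathrm D}\le\varepsilon$. It is *$(\varepsilon,\nu)$-degradable on states* if the same $\Lambda$ also satisfies $\|\Phi^c-\Lambda\circ\Phi\|_\infty^{\mathrm D}\le\nu$. In that case we write $\beta=2\nu/\varepsilon$.

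## III. Main results on capacity bounds in unstabilized norms

Let $n\ge2$ be even, and let $\Sigma$ be a real antisymmetric orthogonal $n\times n$ matrix. The systems $B$ and $E$ have basis $|0\rangle,|1\rangle,\dots,|n\rangle$, and $A$ has one further basis vector $|{*}\rangle$. Define $\mathcal N_n:A\to B$ by the isometry
$$V|0\rangle=|0\rangle|0\rangle,\qquad V|j\rangle=\frac{|j\rangle|0\rangle+|0\rangle|j\rangle}{\sqrt2},\qquad V|{*}\rangle=\frac1{\sqrt n}\sum_{j,k=1}^n\Sigma_{jk}|j\rangle|k\rangle,\tag{3}$$
where $1\le j\le n$. Put $\tau_n=1/\sqrt{2n}$.

**Theorem 2.** *For every even $n\ge2$,*
$$\|\mathcal N_n^c-\mathcal N_n\|_1^{\mathrm D}=2\tau_n,\qquad\|\mathcal N_n^c-\mathcal N_n\|_\infty^{\mathrm D}=\tau_n,$$
*and $Q^{(1)}(\mathcal N_n)\le g(\tau_n)$, $P^{(1)}(\mathcal N_n)\le2g(\tau_n)$. Nevertheless,*
$$Q(\mathcal N_n)\ge\tfrac12Q^{(1)}(\mathcal N_n^{\otimes2})\ge\tfrac27.$$

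In particular, (1) becomes false if $\varepsilon_\diamond$ is replaced by any constant multiple of $\varepsilon$. The effect is due to a single sign. If $\Sigma$ were symmetric, the channel would equal its complement and have zero capacity.

The next theorem shows that this example is at the threshold.

**Theorem 3.** *There are absolute constants $K$ and $d_0$ such that the following holds whenever $0<x:=\varepsilon\sqrt d\le1$.*

*(i) If $\Phi$ is $\varepsilon$-degradable on states and $d_B,d_E\le d$, then*
$$P(\Phi)\le Q^{(1)}(\Phi)+K\,g(x).$$

*(ii) If $d\ge d_0$, then some channel satisfying these hypotheses has*
$$Q(\Phi)\ge P^{(1)}(\Phi)+x/9.$$

Thus, as $d\to\infty$, the worst gap in this class tends to zero if and only if $\varepsilon\sqrt d\to0$. Part (i) rests on the following continuity bound, which has no factor $\log d$.

**Theorem 4.** *Let $\Psi,\tilde\Psi:A\to E$ be channels with $\|\Psi-\tilde\Psi\|_1^{\mathrm D}\le\varepsilon$. Suppose that $d_E$ and the Choi rank of $\Psi$ are at most $d$, and that $x=\varepsilon\sqrt d\le1$. Then, for every state $\rho_{AC}$,*
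$$\big|S(E|C)_{(\Psi\otimes\mathrm{id})(\rho)}-S(E|C)_{(\tilde\Psi\otimes\mathrm{id})(\rho)}\big|\le K_1\,g(x),$$
*where $K_1$ is an absolute constant.*

When $\nu$ is also known, it enters through the factor $\sqrt{\beta d_B}$.

**Proposition 1.** *(i) If $\Phi$ is $(\varepsilon,\nu)$-degradable on states, then the same $\Lambda$ satisfies*
$$\|\Phi^c-\Lambda\circ\Phi\|_\diamond\le2\varepsilon\sqrt{\beta d_B}.$$

*(ii) For every even $n\ge2$, integer $k\ge1$ and $\delta\in(0,1)$, there is a channel $\Phi$ with $d_B=d_E=3k(n+1)$ which is $(\varepsilon,\nu)$-degradable on states with $\varepsilon=2\delta\tau_n$ and $\beta=1/k$, and which satisfies*
$$Q(\Phi)-P^{(1)}(\Phi)\ge\delta\big(\tfrac27-2g(\tau_n)\big).\tag{4}$$
*Once $n$ exceeds an absolute constant, the right-hand side is at least $\frac19\varepsilon\sqrt{\beta d_B}$.*

Inserting (i) into (1) gives a bound with explicit constants that involves only unstabilized norms. The last result concerns the remaining factor $\log d_E$.

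**Theorem 5.** *There is an absolute constant $K_2$ with the following property. For every $0<\varepsilon\le\frac12$ and $d\ge K_2/\varepsilon^2$, some channel $\Phi$ with $d\le d_E\le8d$ is $(\varepsilon,2\varepsilon/d_E)$-degradable on states and satisfies*
$$Q(\Phi)-P^{(1)}(\Phi)\ge\tfrac18\log(\varepsilon^6d_E)-K_2.$$

**Remark 1.** These parameters meet the hypothesis of Theorem 1 and give $\beta d_E=4$. Since one may always take $\varepsilon_\diamond=2$, the factor $\log d_E$ in (1) cannot be replaced by any function of $\beta d_E$. Taking $\varepsilon=d^{-\alpha}$ with $0<\alpha<1/6$ gives a gap of order $\log d_E$ at polynomially small error.

## IV. Proofs of the explicit lower bounds

### A. Proof of Theorem 2

**Step A: One use.** Identify a vector $\sum M_{pq}|p\rangle_B|q\rangle_E$ with the matrix $M$. Its marginals are $MM^\dagger$ and $M^T(M^T)^\dagger$.

Take a unit vector $|\psi\rangle=a|0\rangle+|v\rangle+c|{*}\rangle$, with $|v\rangle\in\mathrm{span}\{|1\rangle,\dots,|n\rangle\}$. The matrix of $V|\psi\rangle$ is $M_s+M_a$, where
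$$M_s=a|0\rangle\langle0|+\frac{|v\rangle\langle0|+|0\rangle\langle\bar v|}{\sqrt2},\qquad M_a=\frac{c}{\sqrt n}\Sigma$$
are symmetric and antisymmetric, respectively. Therefore
$$\mathcal N_n(\psi)-\mathcal N_n^c(\psi)=2(M_aM_s^\dagger+M_sM_a^\dagger)=|w\rangle\langle0|+|0\rangle\langle w|,\qquad|w\rangle=\sqrt{2/n}\;c\,\Sigma|\bar v\rangle.$$
Here $w$ is orthogonal to $|0\rangle$ and $\|w\|\le\tau_n$, with equality when $|c|=\|v\|=1/\sqrt2$.

For a mixed input $\rho$, the difference has the same form with $w$ averaged. It thus equals $s(\phi_+-\phi_-)$ for two orthogonal pure states $\phi_\pm$, where $s=\|w\|\le\tau_n$. This gives both norms.

Let $\omega=(\mathcal N_n(\rho)+s\phi_-)/(1+s)=(\mathcal N_n^c(\rho)+s\phi_+)/(1+s)$. Concavity and the upper bound on the entropy of a mixture give
$$S(\mathcal N_n(\rho))\le(1+s)S(\omega)\le S(\mathcal N_n^c(\rho))+g(s).$$
The same holds with the two channels exchanged. Hence
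$$|I_c(\mathcal N_n,\rho)|\le g(\tau_n)\quad\text{for all }\rho,\tag{5}$$
and (2) gives the bounds on $Q^{(1)}$ and $P^{(1)}$.

**Step B: Two uses.** Let $R\simeq B$ be a reference system. For distinct systems $F$ and $G$, write
$$[FG]=\frac1{\sqrt n}\sum_{j,k}\Sigma_{jk}|j\rangle_F|k\rangle_G,$$
with every system not displayed in the state $|0\rangle$. Then $[GF]=-[FG]$, and vectors belonging to different pairs are orthonormal. With the same convention, take the input
$$|\psi\rangle=\frac{|{*}\rangle_{A_1}-|{*}\rangle_{A_2}+2[A_1A_2]+2[A_1R]+2[A_2R]}{\sqrt{14}}.\tag{6}$$
By (3), $\sqrt{14}\,(V\otimes V)|\psi\rangle$ equals
$$\begin{aligned}&[B_1E_1]-[B_2E_2]+[B_1B_2]+[B_1E_2]+[E_1B_2]+[E_1E_2]\\&\qquad+\sqrt2\,\big([B_1R]+[E_1R]+[B_2R]+[E_2R]\big).\end{aligned}$$

Call a system occupied if it is in the subspace orthogonal to $|0\rangle$. Exactly two systems are occupied in every term. The marginal on $B_1B_2$ is therefore block diagonal, according to whether zero, one or two of these systems are occupied. The same is true for $E_1E_2$. In both cases the blocks with zero and two occupied systems have rank one, with weights $5/14$ and $1/14$.

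The part with one occupied system on each side of the cut has coefficient matrix $M\otimes\Sigma/\sqrt{14n}$, where $M_{FG}$ is the coefficient of $[FG]$. It contributes the block $MM^\dagger\otimes\mathbb 1_n/(14n)$. For the cuts $B_1B_2\,|\,E_1E_2R$ and $E_1E_2\,|\,B_1B_2R$, the matrices are
$$M_B=\begin{pmatrix}1&1&\sqrt2\\-1&-1&\sqrt2\end{pmatrix},\qquad M_E=\begin{pmatrix}-1&1&\sqrt2\\-1&1&\sqrt2\end{pmatrix}.$$
The rows of $M_B$ are orthogonal, and the rows of $M_E$ are equal. The weight $8/14$ is thus spread evenly over $2n$ eigenvalues for the receiver, and over $n$ eigenvalues for the environment. Hence $S(B_1B_2)-S(E_1E_2)=4/7$. ∎

### B. Proofs of Proposition 1(ii) and Theorem 3(ii)

Let $\mathbb F$ swap $B$ and $E$, and let $|\Omega_k\rangle$ be maximally entangled of Schmidt rank $k$. Give each party an additional three-dimensional flag and half of $|\Omega_k\rangle$. Let $\Phi$ have the isometry
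$$\Big(\sqrt\delta\;V\otimes|00\rangle+\sqrt{\tfrac{1-\delta}2}\,\big(V\otimes|12\rangle+\mathbb FV\otimes|21\rangle\big)\Big)\otimes|\Omega_k\rangle.$$
Then
$$\Phi=\Big(\delta\mathcal N_n\oplus\tfrac{1-\delta}2\mathcal N_n\oplus\tfrac{1-\delta}2\mathcal N_n^c\Big)\otimes\pi_k,$$
and $\Phi^c$ is the same except that its first block is $\delta\mathcal N_n^c$. With $\Lambda=\mathrm{id}$, Theorem 2 gives $\varepsilon=2\delta\tau_n$ and $\nu=\delta\tau_n/k$. Moreover $I_c(\Phi,\rho)=\delta I_c(\mathcal N_n,\rho)$, so (5) gives $P^{(1)}(\Phi)\le2\delta g(\tau_n)$.

Write $\mathcal N_+=\mathcal N_n$, $\mathcal N_-=\mathcal N_n^c$ and $p_\pm=(1\pm\delta)/2$. Let $\rho$ be the marginal of (6) on $A_1A_2$. The entropies of the flags and of $\pi_k$ cancel, so
$$I_c(\Phi^{\otimes2},\rho)=\sum_{s,t=\pm}p_sp_t\,I_c(\mathcal N_s\otimes\mathcal N_t,\rho).$$
Reversing both signs exchanges receiver and environment, and so negates the coherent information. The sum is therefore $\frac47(p_+^2-p_-^2)=\frac47\delta$, which proves (4). The last claim of Proposition 1(ii) follows from $\varepsilon\sqrt{\beta d_B}=\delta\sqrt{6(n+1)/n}$ and $2/(7\sqrt6)>1/9$.

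For Theorem 3(ii), take $k=1$ and the largest even $n$ with $3(n+1)\le d$. Take $\delta=x\sqrt{n/(2d)}<1$, so that $2\delta\tau_n=\varepsilon$. The right-hand side of (4), divided by $x$, depends only on $d$ and tends to $2/(7\sqrt6)$. ∎

## V. Proofs of the upper bounds

Throughout this section, $\Delta=\Psi-\tilde\Psi$ is a difference of channels. We write a pure state as $|\psi\rangle_{AR}=\sum_a|\psi_a\rangle|a\rangle$ in a Schmidt basis of $R$, so that the vectors $\psi_a$ are orthogonal. We set
$$X=(\Delta\otimes\mathrm{id})(\psi)=\sum_{a,b}X_{ab}\otimes|a\rangle\langle b|,\qquad X_{ab}=\Delta(|\psi_a\rangle\langle\psi_b|).$$

If $\Psi$ has Choi rank at most $r$, then $X\le(\Psi\otimes\mathrm{id})(\psi)$ is dominated by a positive operator of rank at most $r$. Consequently, *$X$ and all its compressions have at most $r$ positive eigenvalues.*

### A. Proof of Proposition 1(i)

The argument combines the stability of the $1\to2$ norm [18] with the rank estimate used for data hiding in [19, Sec. 2.3].

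Every state satisfies $\|\Delta(\rho)\|_2^2\le\varepsilon\nu$. For unit vectors $u,v$, write $|u\rangle\langle v|=H_1+iH_2$, with $H_1,H_2$ Hermitian of trace norm at most one. Then
$$\|\Delta(|u\rangle\langle v|)\|_2^2\le2\varepsilon\nu,\qquad\|\Delta(|u\rangle\langle v|)\|_1\le2\varepsilon.\tag{7}$$
Hence $\|X\|_2^2=\sum_{a,b}\|X_{ab}\|_2^2\le2\varepsilon\nu$. As $X$ is traceless,
$$\|X\|_1=2\,\mathrm{Tr}X_+\le2\sqrt r\,\|X\|_2\le2\varepsilon\sqrt{\beta r}.\tag{8}$$
Apply this with $\Psi=\Phi^c$, $\tilde\Psi=\Lambda\circ\Phi$ and $r=d_B$. ∎

### B. Proof of Theorem 4

Let $\psi_{AR}$ purify $\rho_{AC}$, with $C$ a subsystem of $R$. By (8) with $\beta=1$, we have $\|X\|_1\le2x$. Using only this estimate would cost a factor $\log d$.

**Idea of the steps.** Step A splits $X$ into four terms, each of which is small after a rearrangement of its indices. This is an elementary fourth-moment version of a decomposition of Haagerup and Pisier [20]. Step B deduces that $X$ becomes much smaller once a subspace of $E$ of dimension about $\sqrt d$ is projected out. Step C uses such subspaces to cut $E$ into shells. Step D bounds the change of entropy one qubit at a time and obtains a convergent series.

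**Step A.** For $Y=\sum Y_{ab}\otimes|a\rangle\langle b|$, define $Y^{[1]}=Y$ and
$$Y^{[2]}=\sum Y_{ab}\otimes|b\rangle\langle a|,\qquad Y^{[3]}=\sum Y_{ab}\otimes\langle a|\langle b|,\qquad Y^{[4]}=\sum Y_{ab}\otimes|a\rangle|b\rangle.$$
Each rearrangement is a bijection that preserves the Hilbert–Schmidt inner product.

Let $z_a,w_b$ be independent uniform phases, and put $Y(z,w)=\sum z_aw_bY_{ab}$. The operator $X(z,w)$ equals $\Delta(|u\rangle\langle v|)$ for unit vectors $u,v$, so it has trace norm at most $2\varepsilon$ by (7). Thus
$$|\langle X,Y\rangle|=\big|\mathbb E\langle X(z,w),Y(z,w)\rangle\big|\le2\varepsilon\,\big(\mathbb E\|Y(z,w)\|_4^4\big)^{1/4}.$$

For rectangular matrices $M_a$, expanding the fourth power gives
$$\mathbb E\Big\|\sum_az_aM_a\Big\|_4^4=\Big\|\sum_aM_a\otimes\langle a|\Big\|_4^4+\Big\|\sum_aM_a\otimes|a\rangle\Big\|_4^4-\sum_a\|M_a\|_4^4.$$
Drop the last term, and apply this first to $z$ and then to $w$. We obtain
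$$|\langle X,Y\rangle|\le2\varepsilon\Big(\sum_{i=1}^4\|Y^{[i]}\|_4^4\Big)^{1/4}\quad\text{for all }Y.$$
By the Hahn–Banach theorem, the functional $(Y^{[1]},\dots,Y^{[4]})\mapsto\langle X,Y\rangle$ extends to all quadruples of matrices with the same bound. Schatten duality then gives
$$X=X_1+X_2+X_3+X_4,\qquad\|X_i^{[i]}\|_{4/3}\le2\varepsilon.\tag{9}$$

**Step B.** We claim that for every integer $1\le t\le d^{1/4}$ there is a subspace $\mathcal H_t$ of $E$, of dimension at most $6t^6\sqrt d$, such that
$$\|\Pi X\Pi\|_1\le21x/t\tag{10}$$
for every projector $\Pi$ on $E$ that annihilates $\mathcal H_t$.

For $i=2,3,4$, split the singular value decomposition of $X_i^{[i]}$ into a head, containing the $t^4$ largest singular values $s_j$, and a tail. By (9), the values in the tail are at most $2\varepsilon/t^3$. Hence
$$\sum_{\text{tail}}s_j^2\le(2\varepsilon/t^3)^{2/3}(2\varepsilon)^{4/3}=(2\varepsilon/t)^2,\qquad\sum_{\text{head}}s_j\le2\varepsilon t,\tag{11}$$
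where the second estimate is Hölder's inequality.

Put $m=\lceil t^2\sqrt d\,\rceil$, and let $\mathcal H_t$ be spanned by the following vectors of $E$:

- the left singular vectors in the head of $X_3^{[3]}$;
- the right singular vectors in the head of $X_4^{[4]}$;
- the $m$ leading Schmidt vectors of each left and right singular vector in the head of $X_2^{[2]}$.

Its dimension is at most $2t^4(1+m)\le6t^6\sqrt d$.

Compression by $\Pi$ commutes with the rearrangements, and it annihilates the heads of $X_3$ and $X_4$. It turns the head of $X_2$ into $\sum s_j(|u_j\rangle\langle v_j|)^{T_R}$, where all Schmidt coefficients of $u_j$ and $v_j$ are at most $m^{-1/2}$. The singular values of $(|u\rangle\langle v|)^{T_R}$ are the pairwise products of the Schmidt coefficients of $u$ and $v$. By (11), this compressed head has operator norm at most $2\varepsilon t/m$.

Let $T$ project onto the positive part of $\Pi X\Pi$. Its rank is at most $d$. Estimating $X_1$, the three tails and the remaining head in turn, we find
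$$\mathrm{Tr}(T\,\Pi X\Pi)\le2\varepsilon\|T\|_4+\frac{6\varepsilon}t\|T\|_2+\frac{2\varepsilon t}m\|T\|_1\le\frac{2x}{d^{1/4}}+\frac{8x}t\le\frac{10x}t.$$
Since $|\mathrm{Tr}\,\Pi X\Pi|=|\mathrm{Tr}\,\Pi\Delta(\rho_A)|\le\varepsilon\le x/t$, claim (10) follows.

**Step C.** Let $L=1+\lfloor\frac14\log d\rfloor$. For $1\le j\le L$, let $\Pi_{\ge j}$ project onto the orthogonal complement of $\mathcal H_1+\mathcal H_2+\mathcal H_4+\dots+\mathcal H_{2^{j-1}}$. Set $\Pi_{\ge0}=\mathbb 1$, $\Pi_{\ge L+1}=0$ and $\Pi_j=\Pi_{\ge j}-\Pi_{\ge j+1}$. Then, for $0\le j\le L$,
$$\|\Pi_{\ge j}X\Pi_{\ge j}\|_1\le y_j:=42x\,2^{-j},\qquad\operatorname{rank}\Pi_j\le6\cdot64^j\sqrt d.\tag{12}$$
For $j=0$ the first inequality uses $\|X\|_1\le2x$. For $j=L$ the second uses $d_E\le d\le64^L$.

Given a state $\omega_{EC}$, write $\omega_j=\Pi_j\omega\Pi_j$ and $\omega_{\ge j}=\Pi_{\ge j}\omega\Pi_{\ge j}$. Let $Z$ be the outcome of the measurement $\{\Pi_j\}$, so that $S(ZC)=\sum_jS(\mathrm{Tr}_E\,\omega_j)$. Telescoping gives
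$$S(E|C)_\omega=\sum_{j=0}^L\big[S(\omega_{\ge j})-S(\omega_j)-S(\omega_{\ge j+1})\big]+\sum_{j=0}^LS(E|C)_{\omega_j}+S(Z|C).\tag{13}$$

**Step D.** We compare each term of (13) on the two output states, whose difference is a partial trace of $X$. We use Lemmas 1 and 2 of the Appendix.

Apply the partial isometry $|0\rangle\otimes\Pi_j+|1\rangle\otimes\Pi_{\ge j+1}$ to $\omega_{\ge j}$. The $j$th square bracket in (13) is the conditional entropy of the added qubit given $EC$. By (12) and Lemma 1(i), it changes by at most $f(y_j)$.

Next, embed the range of $\Pi_j$ into qubits $F_1,\dots,F_{l_j}$, where $2^{l_j}\le12\cdot64^j\sqrt d$. The chain rule gives
$$S(E|C)_{\omega_j}=\sum_{l=1}^{l_j}S(F_l|F_1\cdots F_{l-1}C)_{\omega_j}.$$
The two marginals on $F_1\cdots F_lC$ differ in trace norm by at most $y_j$, by (12). They also differ by at most $2^l\varepsilon$. This is Lemma 2, applied to $\Delta$ followed by the compression and the partial trace. The $l$th term therefore changes by at most $f(\min\{y_j,2^l\varepsilon\})$.

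By Lemma 1(ii), the terms with $2^l\varepsilon\le y_j$ contribute at most $6f(y_j)$ in total. The other terms satisfy
$$42\cdot2^{-j}\sqrt d<2^l\le12\cdot2^{6j}\sqrt d,$$
so there are at most $7j$ of them. Hence $S(E|C)_{\omega_j}$ changes by at most $(7j+6)f(y_j)$.

Finally, $Z$ fits into $l$ qubits with $2^l\le2(L+1)\le4\sqrt d$. The same chain-rule argument shows that $S(Z|C)$ changes by at most $6f(4x)\le24f(x)$.

Concavity and Lemma 1(ii) give $f(y_j)\le42(j+2)2^{-j}f(x)$. The total change is thus at most
$$\Big(24+294\sum_{j\ge0}(j+1)(j+2)2^{-j}\Big)f(x).$$
The series converges, and $f(x)\le2g(x)$ for $x\le1$. ∎

### C. Proof of Theorem 3(i)

We use the telescoping argument of [21], as in [3]. Put $\kappa=K_1g(x)$, and let $\tilde E$ denote the output of $\Lambda\circ\Phi$. On $N$ uses, replace $\Phi^c$ by $\Lambda\circ\Phi$ one use at a time, taking the other outputs as $C$ in Theorem 4. For every input this gives
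$$|S(E^N)-S(\tilde E^N)|\le N\kappa.\tag{14}$$

Let $F$ be the environment of $\Lambda$. By strong subadditivity, and (14) for one use,
$$S(B^N)-S(\tilde E^N)=S(F^N|\tilde E^N)\le\sum_{i=1}^N\big[S(B_i)-S(\tilde E_i)\big]\le N\big(Q^{(1)}(\Phi)+\kappa\big).$$
Hence $Q^{(1)}(\Phi^{\otimes N})\le N(Q^{(1)}(\Phi)+2\kappa)$.

Now refine an input ensemble with label $U$ into a pure-state ensemble with label $UU'$. Its private information is
$$I(U:B^N)-I(U:E^N)=S(B^N)-S(E^N)+I(U':E^N|U)-I(U':B^N|U).$$
By data processing and (14),
$$I(U':B^N|U)\ge I(U':\tilde E^N|U)\ge I(U':E^N|U)-2N\kappa.$$
Therefore $P(\Phi)\le Q^{(1)}(\Phi)+4\kappa$. ∎

## VI. Channels with a gap of order $\log d_E$

We compose two random isometries whose joint environment is nearly maximally mixed on every input. The first correlates the environment with a reference $C$. The second removes the receiver's correlation with $C$. Sending $C$ through an erasure channel, as in [12], [13], turns this imbalance into coherent information.

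*Proof of Theorem 5.* Put $\eta=\varepsilon/2$ and $q=\lceil2K_0/\eta^2\rceil$, where $K_0\ge1$ is the constant of Lemma 3 in the Appendix. For $K_2$ large enough we have $d\ge q$. Put $m=\lceil\sqrt{d/q}\,\rceil$ and $D=qm^2$, so that $d\le D\le4d$.

**Step A: The random channel.** Let $\Phi_1:A_1A_2\to B$, with environment $E=E_1E_2$, apply an isometry $W_1:A_1\to B_1E_1$ followed by an isometry $W_2:B_1A_2\to BE_2$. The dimensions are
$$d_{A_1}=d_{E_1}=m,\qquad d_{B_1}=d_{A_2}=d_{E_2}=qm,\qquad\dim B=qD.$$

By Lemma 3 with trivial $G$, we can fix $W_1$ so that its range is $\eta$-flat on $E_1$. Apply the lemma again with $G=E_1$ and $\mathcal K=\operatorname{ran}W_1\otimes A_2$, which has dimension $D$. With probability at least $3/4$ over a Haar-random $W_2$,
$$\|\Phi_1^c(\rho)-\pi_E\|_\infty\le\varepsilon/D\quad\text{for all }\rho.\tag{15}$$

Let $A_1$ be maximally entangled with a system $C$ of dimension $m$, and let $A_2$ be maximally mixed. Call the state after $W_1$ $\sigma$, and the state after $W_2$ $\omega$. Since $\sigma_{B_1E_1C}$ is pure, $\mathrm{Tr}\,\sigma_{B_1A_2C}^2\le2/(qm^2)$.

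With $b=\dim B$ and $e=d_{E_2}$, the second Haar moment is
$$\mathbb E\,\mathrm{Tr}\,\omega_{BC}^2=\frac{b(e^2-1)}{b^2e^2-1}\mathrm{Tr}\,\sigma_C^2+\frac{e(b^2-1)}{b^2e^2-1}\mathrm{Tr}\,\sigma_{B_1A_2C}^2\le\frac1{bm}+\frac2{eqm^2}=\frac3{bm}.$$
By Markov's inequality, some $W_2$ satisfies both (15) and $\mathrm{Tr}\,\omega_{BC}^2\le8/(bm)$. Fix it. Then
$$S(B)\ge S(B|C)\ge\log(qD)-3.\tag{16}$$
For the environment, $S(E_1C)=S(B_1)_\sigma\le\log(qm)$ gives
$$S(E)\le\log D,\qquad S(E|C)\le\log(qm)+\log q=\log D-\log(m/q).\tag{17}$$

**Step B: A degradable branch.** Let $\Phi_2$ be the tensor product of the identity on $\mathbb C^q$ and the erasure channel on $\mathbb C^m$ with erasure probability $1/2$. It is degradable, and $0\le I_c(\Phi_2,\rho)\le\log q$ for all $\rho$.

Let $\Phi=\Phi_1\oplus\Phi_2$, where the inputs, outputs and environments of the two branches occupy orthogonal subspaces. Its environment has dimension $d_E=D+m+1\le2D$, so $d\le d_E\le8d$. Let $\Lambda$ prepare $\pi_{E_1E_2}$ in the first branch and degrade exactly in the second. By (15), $\Phi$ is $(\varepsilon,2\varepsilon/d_E)$-degradable on states.

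**Step C: The gap.** By (15), every output of $\Phi_1^c$ has entropy between $\log D-1$ and $\log D$. On pure inputs $\Phi_1$ has the same output entropy. By concavity, all outputs of $\Phi_1$ have entropy between $\log D-1$ and $\log(qD)$. Thus $-1\le I_c(\Phi_1,\rho)\le\log q+1$.

The coherent information of $\Phi$ is an average over the two branches, so it obeys the same bounds. By (2), $P^{(1)}(\Phi)\le\log q+2$.

Now use $\Phi$ twice, once in each branch. Feed the state of Step A to $\Phi_1$, the system $C$ to the erasure channel, and a maximally mixed state to the identity channel. By (16) and (17), the coherent information is
$$\log q+\tfrac12\big[S(BC)-S(E)\big]+\tfrac12\big[S(B)-S(EC)\big]\ge2\log q+\tfrac12\log\frac mq-3.$$
Consequently,
$$Q(\Phi)-P^{(1)}(\Phi)\ge\frac14\log\frac mq-\frac72\ge\frac18\log\frac{d_E}{2q^3}-\frac72.$$
Since $q=O(\varepsilon^{-2})$, the theorem follows. ∎

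## VII. Open Problems

Theorem 3(i) assumes that both $d_B$ and $d_E$ are at most $d$. If only $d_E$ is bounded, Theorem 2 still shows that an error of order $d_E^{-1/2}$ is not small enough. Lemma 2 and (1) show that an error $o(1/(d_E\log d_E))$ is. We do not know the threshold in that setting.

The two sides of Theorem 3 differ by a factor of order $\log(2/x)$, which we have not removed. Above the threshold, it remains to find the supremum of the exponents $\alpha$ for which an error $d_E^{-\alpha}$ permits a gap of order $\log d_E$. By Theorem 5, it is at least $1/6$. The exact quantum and private capacities of $\mathcal N_n$ are also open.

## Appendix: Supplemental lemmas

**Lemma 1.** *(i) Let $F$ be a qubit, and let $\omega_{FG},\omega'_{FG}\ge0$ have trace at most one. If $\|\omega-\omega'\|_1\le y$, then $|S(F|G)_\omega-S(F|G)_{\omega'}|\le f(y)$.*

*(ii) For $y\ge0$ and integers $s\ge0$, $f(2^{-s}y)\le(s+2)2^{-s}f(y)$. In particular, $\sum_{s\ge0}f(2^{-s}y)\le6f(y)$.*

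*Proof.* (i) Enlarge $G$ by a vector $|\bot\rangle$, and place the missing weight of each operator on $|0\rangle_F|\bot\rangle_G$. This leaves the conditional entropies unchanged and gives states at trace distance at most $y$. Apply the Alicki–Fannes–Winter inequality.

(ii) Write $g(y)=y\log(1+1/y)+\log(1+y)$. Then
$$f(2^{-s}y)\le2^{-s}\big[2y+y\log(1+1/y)+(s+2)y\big]\le2^{-s}\big[f(y)+(s+2)y\big].$$
Now use $y\le f(y)/2$. ∎

The next lemma is a form of the standard comparison between the diamond norm and the induced trace norm.

**Lemma 2.** *If $\Gamma$ is a Hermiticity-preserving map whose output consists of $l$ qubits, then $\|\Gamma\|_\diamond\le2^l\|\Gamma\|_1^{\mathrm D}$.*

*Proof.* Put $\gamma=\|\Gamma\|_1^{\mathrm D}$. Expand the Choi operator in the $4^l$ Pauli operators $W$ as $J=2^{-l}\sum_WW\otimes G_W$. Each $G_W=\Gamma^*(W)^T$ is Hermitian, with $\|G_W\|_\infty=\max_\rho|\mathrm{Tr}\,W\Gamma(\rho)|\le\gamma$.

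The output on a bipartite pure state is $(\mathbb 1\otimes M)J(\mathbb 1\otimes M^\dagger)$ for some $M$ with $\|M\|_2=1$. Its trace norm is at most
$$\|\mathbb 1\otimes M\|_2\,\|J(\mathbb 1\otimes M^\dagger)\|_2=2^{l/2}\Big(2^{-l}\sum_W\|G_WM^\dagger\|_2^2\Big)^{1/2}\le2^l\gamma.\qquad∎$$

Call a subspace $\mathcal K$ of $FG$ *$\eta$-flat on $G$* if every unit vector $\xi\in\mathcal K$ satisfies $\|\xi_G-\pi_G\|_\infty\le\eta/d_G$. The following lemma uses the random-subspace method of [11], [22].

**Lemma 3.** *There is an absolute constant $K_0\ge1$ with the following property. Let $\mathcal K$ be $\eta_0$-flat on $G$, where $0\le\eta_0\le1$, and let $0<\eta\le1$. Let $W:F\to BE$ be a Haar-random isometry, where $d_F\le d_Bd_E$ and*
$$d_B\ge K_0\eta^{-2}(\dim\mathcal K+d_Ed_G).$$
*Then $(W\otimes\mathbb 1)\mathcal K$ is $(\eta_0+\eta)$-flat on $EG$ with probability at least $3/4$.*

*Proof.* Fix unit vectors $\xi\in\mathcal K$ and $\phi$ in $EG$, and set
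$$u(W)=\sqrt{d_Ed_G}\;\big\|(\mathbb 1_B\otimes\langle\phi|)(W\otimes\mathbb 1_G)|\xi\rangle\big\|.$$
Then $\mathbb Eu^2=d_G\langle\phi|\mathbb 1_E\otimes\xi_G|\phi\rangle$ lies within $\eta_0$ of $1$. Since $\|\xi_F\|_\infty\le2/d_G$, the function $u$ is $\sqrt{2d_E}$-Lipschitz in the Hilbert–Schmidt norm.

A $\lambda$-Lipschitz function of a Haar unitary of size $N$ deviates from its mean by at least $t$ with probability at most $2\exp(-c_0Nt^2/\lambda^2)$, for an absolute constant $c_0>0$ [23]. With $N=d_Bd_E$ and $c=c_0/2$, this gives
$$\Pr\big(|u-\mathbb Eu|\ge t\big)\le2\exp(-cd_Bt^2),\qquad\operatorname{Var}u\le\frac2{cd_B}.$$
Take $t=\eta/32$, and take $K_0$ large enough that $\operatorname{Var}u\le\eta/8$. Outside the exceptional event,
$$|u^2-\mathbb Eu^2|\le t(2\sqrt2+t)+\operatorname{Var}u\le\eta/4.$$

Choose $1/4$-nets for $\xi$ and $\phi$, with at most $9^{2(\dim\mathcal K+d_Ed_G)}$ pairs in total. For $K_0$ large, the last estimate holds for all these pairs with probability at least $3/4$.

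The quantity $u^2-\mathbb Eu^2$ is a Hermitian form in each of $\xi$ and $\phi$ separately. Passing from a $1/4$-net to the unit sphere at most doubles the maximum modulus of such a form. Hence $|u^2-1|\le\eta_0+\eta$ for all unit vectors $\xi$ and $\phi$, which is the claim. ∎
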